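\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\es}{\varnothing}

\begin{document}

\title[The value at the first winning coalition]
{The Hodge-Theoretic Shapley Value at the First Winning Coalition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lim (2021) represents the Hodge-theoretic Shapley value by a random walk in which players join and leave until a prescribed coalition forms. In a voting game, we stop this walk at the first winning coalition and study the expected payoffs. We identify them asymptotically for weighted voting games with any fixed relative quota in $(0,1)$, many players, and a bounded ratio of largest to average weight. Under simple majority they are governed by the squares of the weights. A group with a share $\sigma$ of the sum of squared weights receives, in the limit, between $1-\sqrt{1-\sigma}$ and $\sqrt\sigma$, and neither bound can be improved. In particular, a group can hold almost all of the votes and of the Shapley value, yet expect almost nothing.
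\end{abstract}

\maketitle

\noindent\emph{Keywords: Shapley value, Hodge theory, random coalition formation, weighted voting, Penrose's limit theorem, Wiener--Hopf factorization}

\noindent\emph{JEL classification: C71, D72. MSC2020 Classification: 91A12, 91B12, 60G50, 60K05}

\section{Introduction}

The measurement of voting power is among the oldest uses of the Shapley value. \citet{SS} let the voters declare their support in a random order, and credit the outcome to the voter who turns a losing coalition into a winning one. In large weighted voting bodies this index has a simple form. \citet{Neyman} proved that when every voter is small, power is nearly proportional to weight. Statements of this kind are known as Penrose's limit theorem. A version for the Banzhaf index under simple majority was proved by \citet{LM}, and refinements for random weights by \citet{FOS}.

In the random-order model, support is never withdrawn. \citet{Lim} studies a process in which it can be: at each step a randomly chosen player joins or leaves. He shows that a player's expected net contribution, accumulated until a prescribed coalition $S$ first appears, is the Hodge-theoretic value $\Phi_i(v,S)$ of \citet{ST}. When $S$ is the grand coalition, this is the Shapley value again. In that sense the freedom to leave changes nothing.

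A voting body, however, does not wait for unanimity. It acts once some winning coalition has been assembled. In the random-order model, stopping at this moment has no effect, because all later marginal contributions vanish. When players may leave, the effect is unclear. Since $\Phi$ prescribes payoffs at every coalition, we can ask two questions. What does a player expect to receive at the first winning coalition? And in a large body, is this amount still proportional to her weight?

We answer both questions for games with many players in which the largest weight is not too large relative to the average. We (1) identify the expected payoffs asymptotically, for every fixed relative quota and with no arithmetic condition on the weights, and (2) show that under simple majority, proportionality gives way to a square law. If a group has a share $\sigma$ of $\sum_j w_j^2$, then its limiting payoff $\rho$ satisfies
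\[
1-\sqrt{1-\sigma}\ \le\ \rho\ \le\ \sqrt{\sigma},
\]
and every pair $(\sigma,\rho)$ in this region can be approached.

Values based on processes with entry and exit were also developed by \citet{FG} and, on general graphs, by \citet{Lim2}. \citet{AV} obtain a different measure of voting power from monotone random walks. In risk theory, \citet{EK} describe the first passage of a sum of L\'evy processes in terms of its components. We have not found the limit theorem or the sharp bounds above in this literature.

Section \ref{review} recalls the Shapley--Shubik index and the Hodge-theoretic value. Section \ref{stopped} defines the stopped value. Sections \ref{limit} and \ref{square} state the two main results, and Section \ref{conclusion} concludes. The proofs are collected in Section \ref{proofs}.

\section{Review of the Shapley--Shubik index and the Hodge-theoretic value}\label{review}

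Let $N=\{1,\dots,n\}$. A \emph{simple game} is a nondecreasing function $v:2^N\to\{0,1\}$ with $v(\es)=0$ and $v(N)=1$. For $x\in\mathbb R^N$ and $A\subseteq N$ we write $x(A)=\sum_{i\in A}x_i$. Given weights $w_i>0$ and a relative quota $q\in(0,1)$, the \emph{weighted voting game} is defined by
\[
v(S)=1 \quad\text{if and only if}\quad w(S)>Q:=q\,w(N).
\]
The case $q=1/2$ is \emph{simple majority}. The Shapley value $\phi(v)$ of a simple game is its Shapley--Shubik index. Our benchmark is the following result.

\begin{theorem}[\citet{Neyman}]\label{neyman}
For fixed $q\in(0,1)$, we have $\sum_i|\phi_i(v)-w_i/w(N)|\to0$ as $\max_i w_i/w(N)\to0$.
\end{theorem}

Write $S\sim S'$ when two coalitions differ by one player. Set $\partial_iv(S,S')=v(S')-v(S)$ if that player is $i$, and $\partial_iv(S,S')=0$ otherwise. The \emph{Hodge-theoretic value} is the unique solution of
\begin{equation}\label{poisson}
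\sum_{S'\sim S}\big(\Phi_i(v,S')-\Phi_i(v,S)\big)=\sum_{S'\sim S}\partial_iv(S,S')\quad(S\subseteq N),\qquad \Phi_i(v,\es)=0.
\end{equation}
Let $(X_t)_{t\ge0}$ be the walk that starts at $\es$ and, at each step, reverses the membership of a uniformly chosen player.

\begin{theorem}[\citet{ST}; \citet{Lim}]
We have $\sum_i\Phi_i(v,S)=v(S)$ and $\Phi_i(v,N)=\phi_i(v)$. If $\tau_S$ is the hitting time of $S$, then
\[
\Phi_i(v,S)=\E\sum_{t=1}^{\tau_S}\partial_iv(X_{t-1},X_t).
\]
\end{theorem}

\section{The value at the first winning coalition}\label{stopped}

For a simple game, define
\[
\tau=\min\{t: v(X_t)=1\},\qquad \rho_i=\E\,\Phi_i(v,X_\tau).
\]
Thus $\rho_i$ is what player $i$ expects when the negotiation ends at the first winning coalition and payments follow $\Phi$. We call the player who enters at time $\tau$ the \emph{first pivot}.

\begin{proposition}\label{pivot}
In every simple game, $\rho_i$ is the probability that $i$ is the first pivot.
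\end{proposition}

Hence $\rho$ is a probability vector, although $\Phi$ can take negative values. The Shapley--Shubik index is both an expected net contribution on the way to $N$ and a probability of being the first pivot. Once players can leave, these two descriptions give different indices.

\begin{example}[Glove game]
The three-player glove game is the simple majority game with $w=(2,1,1)$. Let $h_S$ be the probability that the walk started at $S$ stops at $N$. Using the symmetry between players $2$ and $3$,
\[
3h_\es=h_{1}+2h_{2},\qquad 3h_1=h_\es,\qquad 3h_2=h_\es+h_{23},\qquad 3h_{23}=1+2h_2,
\]
so $h_\es=3/19$. The values of $\Phi$ below are from \citet{ST}.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|}\hline
S&\{1,2\}&\{1,3\}&\{1,2,3\}\\\hline
\P(X_\tau=S)&\frac8{19}&\frac8{19}&\frac3{19}\\\hline
\Phi(v,S)&(\frac58,\frac38,0)&(\frac58,0,\frac38)&(\frac23,\frac16,\frac16)\\\hline
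\end{array}
\]
Averaging gives $\rho=(\frac{12}{19},\frac7{38},\frac7{38})$, whereas $\phi=(\frac23,\frac16,\frac16)$.
\end{example}

\section{Asymptotic representation of $\rho$ via ladder heights}\label{limit}

In a large game, the first pivot is decided during the last few moves before the quota is crossed. This suggests replacing $w(X_t)$ by a walk with independent steps. We first define numbers $p_j$, which play the role of the probability that $j$ belongs to a coalition visited near the quota:
\begin{align*}
q\le\tfrac12:&\qquad \lambda=0,\qquad p_j=q,\qquad g(x)=x;\\
q>\tfrac12:&\qquad \lambda>0,\qquad p_j=(1+e^{-\lambda w_j})^{-1},\qquad g(x)=e^{\lambda x}-1.
\end{align*}
In the second case, $\lambda$ is the unique number for which $\sum_jp_jw_j=Q$.

Let $(Y_k)_{k\ge0}$ be the random walk on $\mathbb R$ with $Y_0=0$ whose $k$th step is generated as follows. A player $J_k$ is drawn uniformly. The step is $-w_{J_k}$ with probability $p_{J_k}$, and $+w_{J_k}$ otherwise. Put $T_z=\inf\{k:Y_k>z\}$ and $T=T_0$. When $T<\infty$, let $H=Y_T$ be the \emph{ladder height}, and let $I=J_T$ be the player who produces it. Events involving $I$ are understood to include $T<\infty$. Define
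\begin{equation}\label{rhostar}
\rho_i^*=\frac{\E[g(H);\,I=i]}{\E[g(H);\,T<\infty]}.
\end{equation}
We measure the spread of the weights by the ratio of the largest to the average,
\[
\kappa=n\max_iw_i/w(N).
\]

\begin{theorem}\label{main1}
Consider weighted voting games with $n$ players.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that, whenever $n^{-1/2}\le q\le 1/2$,
\[
\sum_{i\in N}|\rho_i-\rho_i^*|\le C\kappa\, n^{-1/50}.
\]
\item[(b)] Fix $q\in(1/2,1)$ and $K\ge1$. Then $\sum_i|\rho_i-\rho_i^*|\to0$ as $n\to\infty$, uniformly over all weights with $\kappa\le K$.
\end{enumerate}
\end{theorem}

We have not optimized the exponent in (a). To compare with Theorem \ref{neyman}, condition on the step taken at time $T$. This gives
\begin{equation}\label{occupation}
\E[g(H);\,I=i]=\frac{1-p_i}{n}\,\E\sum_{0\le k<T}g\big((w_i+Y_k)_+\big).
\end{equation}
For $q\le1/2$, the power per vote $\rho_i^*/w_i$ is therefore proportional to $\E\sum_{k<T}(1+Y_k/w_i)_+$. Here $Y_k\le0$, and $Y_1=-w_j$ has positive probability. Hence
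\[
w_i>w_j\quad\text{implies}\quad\rho_i^*/w_i>\rho_j^*/w_j .
\]
Replacing every player by the same number of copies changes neither $\kappa$ nor the law of $Y$. So, for $q\le1/2$, Penrose's limit theorem fails for $\rho$ along the replications of \emph{every} nonconstant weight vector.

For $q<1/2$ the distortion is limited, since \eqref{occupation} and Wald's identity give
\[
\rho_i^*\le\frac{1-q}{1-2q}\cdot\frac{w_i}{w(N)}.
\]
We show next that no bound of this form survives at $q=1/2$.

\section{The square law for simple majority}\label{square}

Let $\|\cdot\|$ be the Euclidean norm. Let $w_A$ be the restriction of $w$ to $A$, and let $w\wedge x$ be the vector with entries $\min(w_j,x)$. The \emph{squared-weight share} of a group $A$ is
\[
\sigma(A)=\|w_A\|^2/\|w\|^2.
\]

\begin{theorem}\label{main2}
Let $q=1/2$.
\begin{enumerate}
\item[(a)] For all weights and every $A\subseteq N$,
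\[
1-\sqrt{1-\sigma(A)}\ \le\ \rho^*(A)\ \le\ \sqrt{\sigma(A)}.
\]
Consequently, $\rho(A)$ obeys the same bounds up to an error $C\kappa n^{-1/50}$.
\item[(b)] The possible limits of $(\sigma(A),\rho(A))$, along sequences of games and groups with $\kappa n^{-1/50}\to0$, are exactly the points $(x,y)\in[0,1]^2$ with $1-\sqrt{1-x}\le y\le\sqrt x$.
\item[(c)] For all weights and every $i\in N$,
\[
\frac1{2\sqrt3}\cdot\frac{w_i^2}{\|w\|\,\|w\wedge w_i\|}\ \le\ \rho_i^*\ \le\ \frac{w_i^2}{\|w\|\,\|w\wedge w_i\|}.
\]
\end{enumerate}
\end{theorem}

Along the sequences in (b), a group has vanishing power if and only if it has a vanishing squared-weight share. Part (c) describes individual players. Up to its constants, it is a random-walk form of known estimates for the ladder renewal function of a symmetric L\'evy process \citep{KMR,BGR}. The exact bounds in (a) need a different argument, in which the walk is compared with the walk of the group $A$ acting alone.

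\begin{example}\label{twotypes}
Let $A$ consist of $a$ players of weight $1$, and let the other $b$ players have weight $2$. We compute at the end of Section \ref{proofs} that $\rho^*(A)=2\sigma(A)/(1+\sqrt{\sigma(A)})$. As the number of players grows, we obtain the following limits.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|c|c|}\hline
a:b&1:2&4:3&16:5\\\hline
\phi(A)&\frac15&\frac25&\frac8{13}\\\hline
\rho(A)&\frac16&\frac13&\frac8{15}\\\hline
\sigma(A)&\frac19&\frac14&\frac49\\\hline
\end{array}
\]
\end{example}

\begin{example}
Suppose that $99\%$ of the votes belong to a group $A$ of players with one vote each, and the rest to players with $10^6$ votes each. Then $\sigma(A)<10^{-4}$. As this body is replicated, $\phi(A)$ tends to $0.99$, while $\rho(A)$ tends to a limit below $0.01$.
\end{example}

The intuition is that near a simple majority, entries and exits balance. The quota is then crossed by a fluctuation, and players contribute to the variance of fluctuations through their squared weights.

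\section{Conclusion}\label{conclusion}

Allowing players to leave preserves the Shapley value when the coalition process runs to the grand coalition. We have shown that the picture changes when it stops at the first winning coalition. For large games with comparable weights, Theorem \ref{main1} reduces the expected Hodge-theoretic payoffs to a ladder height distribution. Theorem \ref{main2} then determines exactly how far they can depart from the squared-weight shares under simple majority.

Our conditions on $\kappa$ are stronger than the hypothesis of Neyman's theorem. We do not know whether, for $q=1/2$, the condition $\max_iw_i/\|w\|\to0$ already implies $\sum_i|\rho_i-\rho_i^*|\to0$. Games with a few dominant players also remain to be studied.

\section{Proofs of Proposition \ref{pivot}, Theorem \ref{main1} and Theorem \ref{main2}}\label{proofs}

\begin{proof}[Proof of Proposition \ref{pivot}]
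By \eqref{poisson}, the process $\Phi_i(v,X_t)-\sum_{s=1}^t\partial_iv(X_{s-1},X_s)$ is a martingale that starts at $0$. Its increments are bounded and $\E\tau<\infty$, so
\[
\rho_i=\E\sum_{s=1}^\tau\partial_iv(X_{s-1},X_s).
\]
The terms with $s<\tau$ vanish. The last term is the indicator that $i$ is the first pivot.
\end{proof}

We prepare the proof of Theorem \ref{main1} with two lemmas. Rescale so that $\max_iw_i=1$ and $w(N)=n/\kappa$. The letter $C$ denotes constants that are absolute in case (a), and depend only on $q$ and $K$ in case (b). In both cases $\sum_jp_jw_j=Q$, so
\begin{equation}\label{means}
\E Y_1=(1-2q)/\kappa,\qquad \E(Y_1)_+=(1-q)/\kappa.
\end{equation}
For $z\ge0$, put $f_A(z)=\P(T_z<\infty,\ J_{T_z}\in A)$. In case (a) we have $f_N\equiv1$. In case (b), $e^{\lambda Y_k}$ is a martingale and $Y_k\to-\infty$, so optional stopping gives
\begin{equation}\label{cramer}
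\E[e^{\lambda Y_{T_z}};\,T_z<\infty]=1,\qquad f_N(z)\ge e^{-\lambda(z+1)}.
\end{equation}
In case (b) we also have $1/C\le\lambda\le C$. Indeed, $q\le\max_jp_j=(1+e^{-\lambda})^{-1}$, and
\[
(1-q)n/\kappa=\sum_jw_j(1-p_j)\le\sum_jw_je^{-\lambda w_j}\le n/\lambda .
\]

\begin{lemma}\label{renewal}
For $z\ge16$ and $A\subseteq N$, we have $|f_A(z)/f_N(z)-\rho^*(A)|\le C\kappa z^{-1/4}$.
\end{lemma}

\begin{proof}
Under a probability $\tilde\P$, let $(H_m,I_m)_{m\ge1}$ be independent with law $e^{\lambda h}\,\P(H\in dh,\,I=i)$. This is a probability law: in case (a) because $T<\infty$ almost surely, and in case (b) by \eqref{cramer}. Put $R_m=H_1+\dots+H_m$ and $\nu=\min\{m:R_m>z\}$. Decomposing $Y$ at its successive strict records gives, for any $B\subseteq N$,
\[
\tilde f_B(z):=e^{\lambda z}f_B(z)=\tilde\E V,\qquad V=e^{-\lambda(R_\nu-z)}\mathbf 1_{\{I_\nu\in B\}}\in[0,1].
\]
The claim is the same for $A$ and for $N\setminus A$, so we may assume $\alpha:=\tilde\P(I_1\in A)\ge1/2$. Let $\xi_1,\xi_2,\dots$ be independent, with the $\tilde\P$-law of $H_1$ given $I_1\in A$.

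We first show that a shift by $\xi_1$ has little effect. Let $z\ge1$ and $m=\lfloor z\rfloor$. All ladder heights are at most $1$, so $\nu>m$, and $V$ is a symmetric function of the first $m$ pairs. Let $Z$ count the indices $l\le m$ with $I_l\in A$. Then
\[
\E\tilde f_B(z-\xi_1)=\tilde\E[V\mid I_1\in A]=\tilde\E\big[VZ/(m\alpha)\big].
\]
Since $Z$ is binomial,
\begin{equation}\label{shift}
|\E\tilde f_B(z-\xi_1)-\tilde f_B(z)|\le\tilde\E\Big|\frac Z{m\alpha}-1\Big|\le\sqrt{\frac{1-\alpha}{m\alpha}}\le\lfloor z\rfloor^{-1/2}.
\end{equation}

Consider case (a), where $\tilde f=f$. Let $\mu=\E H$, which is at least $1/(2\kappa)$ by \eqref{means}. Let $u(z)=\sum_{m\ge0}\tilde\P(R_m\le z)$. Wald's identity gives $z\le\mu u(z)\le z+1$ for $z\ge0$. Summing over the value of $\nu$ gives $f_A(z)=\alpha\,\E[u(z)-u(z-\xi_1)]$. With $k=\lceil z^{1/4}\rceil\le z/2$, this telescopes to
\[
\sum_{l=0}^{k-1}\E f_A(z-\xi_1-\dots-\xi_l)=\alpha\,\E[u(z)-u(z-\xi_1-\dots-\xi_k)].
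\]
The right side is within $1/\mu$ of $k\alpha\,\E\xi_1/\mu=k\rho^*(A)$. By repeated use of \eqref{shift}, each term on the left is within $Ck/\sqrt z$ of $f_A(z)$. Thus $|f_A(z)-\rho^*(A)|\le2\kappa/k+Ck/\sqrt z$, as required.

In case (b), let $\delta=\P(T=\infty)$. The expected number of records of $Y$ above a level $z\ge0$ is $f_N(z)/\delta$. Summing over the last record at or below $z$, we get
\[
\delta f_A(z)=\E[f_N(z-H)-f_N(z);\,I\in A].
\]
Multiplication by $e^{\lambda z}$ turns this into
\[
\delta\tilde f_A(z)=\alpha\,\E\tilde f_N(z-\xi_1)-\P(I\in A)\tilde f_N(z).
\]
By \eqref{cramer}, $\delta=\E[g(H);T<\infty]$. Hence $\alpha-\P(I\in A)=\delta\rho^*(A)$, and $\delta\ge\lambda\E(Y_1)_+\ge1/C$. Also $\tilde f_N(z)\ge e^{-\lambda}$. Dividing by $\delta\tilde f_N(z)$ and applying \eqref{shift} proves the claim.
\end{proof}

Next we compare the two walks. Fix $A$. Let $\mathcal D$ be the family of nonempty sets $\{j\in B:w_j\in\mathcal J\}$, where $B\in\{A,N\setminus A,N\}$ and $\mathcal J$ is an interval. Then $|\mathcal D|\le3n^2$. Call a coalition $S$ \emph{$\Delta$-balanced} if
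\[
\big||S\cap D|-p(D)\big|\le\Delta\quad\text{for all }D\in\mathcal D.
\]
The \emph{gap} of $S$ is $Q-w(S)$. For a real path of $L$ steps from $0$, with each step labeled by a player, and for a level $z\ge0$, we define two events:
\begin{itemize}
\item a \emph{success}: the path exceeds $z$, and first does so by a step of a member of $A$;
\item a \emph{retreat}: the path never exceeds $z$, and ends at or below $-1$.
\end{itemize}

\begin{lemma}\label{compare}
Start $X$ at a $\Delta$-balanced coalition $S$ with gap $z\ge0$. The probabilities of a success for $(w(X_k)-w(S))_{k\le L}$ and for $(Y_k)_{k\le L}$ differ by at most $4L^2(\Delta+L)/n$. The same holds for a retreat.
\end{lemma}

\begin{proof}
We use Lindeberg's replacement method. Let the $l$th hybrid path take its first $l$ steps from $X$ and the others, independently, from $Y$. To compare hybrids $l-1$ and $l$, condition on all steps except the $l$th. Denote the player and the signed size of that step by $(J,x)$.

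The coalition $X_{l-1}$ is $(\Delta+L)$-balanced. Let $B\in\{A,N\setminus A\}$ and let $\mathcal J$ be an interval. Treating positive and negative $x$ separately, we see that the two probabilities of $\{J\in B,\,x\in\mathcal J\}$ differ by at most $2(\Delta+L)/n$.

For each $k\le L$, the values of $x$ for which $z$ is first exceeded at step $k$ form an interval. So do the values that give a retreat. Each of our two events is therefore a disjoint union of at most $2L$ events of the form just considered. Summing over $l$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
Take $A=\{i:\rho_i<\rho_i^*\}$. Then $\sum_i|\rho_i-\rho_i^*|=2(\rho^*(A)-\rho(A))$. By Proposition \ref{pivot}, it suffices to bound from below the probability that the first pivot lies in $A$.

Let $\pi$ be the uniform distribution on coalitions, and let $\mathcal W$ be the set of winning coalitions. Let $X'$ be the lazy walk in which the chosen player decides her membership by a fair coin, and let $\tau'$ be its hitting time of $\mathcal W$. Deleting the idle steps of $X'$ gives $X$. In any $n^3$ steps, all players are chosen with probability at least $1-ne^{-n^2}\ge1/2$. On that event the resulting coalition has law $\pi$. Hence
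\begin{equation}\label{time}
\E\tau\le\E\tau'\le2n^3/\pi(\mathcal W).
\end{equation}

\emph{Case (a).} We may assume that $n$ is large and $\kappa\le n^{1/50}$, since otherwise the bound is trivial. Put $z_0=n^{4/50}$ and $L=\lceil n^{1/5}\rceil$. The initial gap is $Q=qn/\kappa>z_0+1$. Let $\theta$ be the first time the gap is below $z_0+1$. At that time it lies in $[z_0,z_0+1)$, so $\theta<\tau$.

We claim that $X_\theta$ is balanced with high probability. At most half of all coalitions have weight exactly $w(N)/2$, as one sees by reversing the membership of player $1$. By complementation, $\pi(\mathcal W)\ge1/4$, and \eqref{time} gives $\P(\theta>n^4)\le8/n$.

Given its size, $X_t$ is a uniform subset of $N$. Put $d=2\sqrt{n\log n}$. Hoeffding's inequality for sampling without replacement \citep{Hoeffding} gives
\[
\P\Big(\big||X_t\cap D|-|D||X_t|/n\big|>d\Big)\le2e^{-2d^2/n}=2n^{-8}.
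\]
Take a union bound over $t\le n^4$ and $D\in\mathcal D$, and write $\bar p=|X_\theta|/n$. With probability at least $1-C/n$, we have $\big||X_\theta\cap D|-\bar p|D|\big|\le d$ for all $D\in\mathcal D$. Integrating this over the sets $D=\{j:w_j>x\}$, $0<x<1$, yields $|w(X_\theta)-\bar p\,w(N)|\le d$. Hence $n|\bar p-q|\le\kappa(d+z_0+1)$. So, on this event, $X_\theta$ is $\Delta$-balanced with $\Delta=C\kappa\sqrt{n\log n}$.

We also need
\begin{equation}\label{tail}
\P(T_z>L)\le3\kappa(z+1)/\sqrt L .
\end{equation}
Lowering $q$ makes the steps stochastically larger, so it is enough to treat $q=1/2$. The steps then have mean zero and variance at least $\kappa^{-2}$. Let $\eta$ be the exit time of $Y$ from $[-b,z]$, where $b=\sqrt L/\kappa\ge1$. We have $\E Y_\eta=0$ and $-b-1\le Y_\eta\le z+1$. It follows that $\P(Y_\eta<-b)\le(z+1)/b$ and
\[
\kappa^{-2}\,\E\eta\le\E Y_\eta^2\le(z+1)(b+1).
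\]
Markov's inequality now gives \eqref{tail}.

Apply the strong Markov property at $\theta$, then Lemma \ref{compare}, \eqref{tail} and Lemma \ref{renewal}. We obtain
\[
\rho^*(A)-\rho(A)\le C\Big(\frac1n+\frac{L^2(\Delta+L)}n+\frac{\kappa z_0}{\sqrt L}+\frac{\kappa}{z_0^{1/4}}\Big)\le C\kappa n^{-1/50}.
\]

\emph{Case (b).} Now $z_0\ge16$ and $L$ are constants, to be chosen below, and $\Delta=n^{9/10}$. Let $\mathcal B$ be the set of coalitions that have gap below $z_0+1$ and are not $\Delta$-balanced. We first show that, uniformly in the weights,
\begin{equation}\label{avoid}
\P(X\text{ visits }\mathcal B\text{ before }\tau)\to0.
\end{equation}

Let $\pi_p$ be the law of a coalition that contains each $j$ independently with probability $p_j$. There is a number $Z>0$ with $\pi(S)=Ze^{-\lambda(w(S)-Q)}\pi_p(S)$ for all $S$. Hoeffding's inequality under $\pi_p$ gives
\[
\pi(\mathcal B)\le Ze^{\lambda(z_0+1)}\cdot6n^2e^{-2n^{4/5}}.
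\]
Under $\pi_p$, the weight $w(S)$ has mean $Q$ and variance between $n/C$ and $n/4$. By the Berry--Esseen theorem, it lies in $(Q,Q+\sqrt n]$ with probability at least $1/4$ for large $n$. Thus $\pi(\mathcal W)\ge Ze^{-\lambda\sqrt n}/4$, and $\pi(\mathcal B)/\pi(\mathcal W)=o(n^{-3})$.

Tossing coins also for the players not yet chosen embeds $X'_t$ in a coalition with law $\pi$. Since $q>1/2$, Hoeffding's inequality gives $\P(X'_t\in\mathcal B)\le e^{-n/C}$ for every $t$, once $n$ is large. For $t\ge n^3$ we have in addition
\[
\P(X'_t\in\mathcal B,\ \tau'>t)\le\P(\tau'>t-n^3)\big(\pi(\mathcal B)+ne^{-n^2}\big).
\]
Summing over $t$ and using \eqref{time}, we bound the probability in \eqref{avoid} by
\[
n^3e^{-n/C}+2n^3\big(\pi(\mathcal B)+ne^{-n^2}\big)/\pi(\mathcal W).
\]
As $\pi(\mathcal W)\ge2^{-n}$, this tends to zero.

We now divide the walk into attempts. The first attempt begins when the gap first falls below $z_0+1$, and it lasts $L$ steps. If it is a retreat, the gap at its end is at least $z_0+1$, and a new attempt begins when the gap next falls below $z_0+1$. We stop after the first attempt that is not a retreat, which exists because $\tau<\infty$. Every attempt begins before $\tau$, with a gap $z\in[z_0,z_0+1)$.

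For an attempt beginning at $S$, let $a(S)$ be the probability of a success, and let $b(S)$ be the probability of not retreating. By \eqref{means} and Hoeffding's inequality,
\[
\P(Y_k>-1\text{ for some }k\ge L)\le Ce^{-L/C}.
\]
Outside this event, either $T_z\le L$, or $T_z=\infty$ and $Y$ retreats. So for $S\notin\mathcal B$, Lemma \ref{compare} gives
\[
a(S)\ge f_A(z)-Ce^{-L/C}-o(1),\qquad b(S)\le f_N(z)+Ce^{-L/C}+o(1).
\]
Let $\varepsilon>0$. Choose $z_0$ using Lemma \ref{renewal}, and then choose $L$ using $f_N(z)\ge e^{-\lambda(z_0+2)}$, so that for large $n$ all such $S$ satisfy $a(S)\ge(\rho^*(A)-\varepsilon)\,b(S)$. If $e(S)$ is the expected number of attempts beginning at $S$, then
\[
\rho(A)\ge\sum_Se(S)a(S)\ge(\rho^*(A)-\varepsilon)\sum_{S\notin\mathcal B}e(S)b(S).
\]
The last sum is the probability that the final attempt begins outside $\mathcal B$. It tends to $1$ by \eqref{avoid}, which completes the proof.
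\end{proof}

For Theorem \ref{main2} we use two classical facts \citep[Sections XII.1--3 and XVIII.3]{Feller}. Consider a nondegenerate symmetric random walk $Y$ whose steps have characteristic function $\varphi$. Let $F$ and $\chi$ be the law and the characteristic function of its strict ladder height, and let $U=\sum_{m\ge0}F^{*m}$. Then there is $\zeta\in[0,1)$ such that
\begin{equation}\label{feller}
1-\varphi=(1-\zeta)\,|1-\chi|^2,\qquad \E\sum_{0\le k<T}\mathbf 1_{\{-Y_k\in\,\cdot\,\}}=\frac{U(\cdot)}{1-\zeta}.
\end{equation}
These are the Wiener--Hopf factorization and the duality lemma.

\begin{proof}[Proof of Theorem \ref{main2}]
Put $\Lambda_A(y)=\sum_{j\in A}(w_j-|y|)_+$. By \eqref{occupation} and \eqref{feller},
\[
\rho^*(A)=\int\Lambda_A\,dU\Big/\int\Lambda_N\,dU.
\]
For $A\ne\es$, consider the symmetric walk generated by the players of $A$ alone. Let $H_A$ be its ladder height, with law $F_A$, characteristic function $\chi_A$ and mean $\mu_A$. We omit the subscript when $A=N$. By \eqref{feller} there is $c_A>0$ with
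\begin{equation}\label{WH}
2\sum_{j\in A}(1-\cos\omega w_j)=c_A^2\,|1-\chi_A(\omega)|^2\qquad(\omega\in\mathbb R).
\end{equation}
Letting $\omega\to0$ gives the first relation below, and comparing $A$ with $N$ gives the second:
\begin{equation}\label{two}
c_A\mu_A=\|w_A\|,\qquad c_A|1-\chi_A|\le c\,|1-\chi|.
\end{equation}

Let $G_A(x)=\P(H_A>x)$ for $x\ge0$, and $G_A(x)=0$ for $x<0$. Its Fourier transform is $(\chi_A(\omega)-1)/(\mathrm i\omega)$. The transform of $\Lambda_A$ is the left side of \eqref{WH} divided by $\omega^2$. Therefore
\begin{equation}\label{auto}
\Lambda_A(y)=c_A^2\int G_A(x)\,G_A(x-y)\,dx .
\end{equation}
This holds for every $y$, as both sides are continuous. The renewal equation says that $G*U=1$ on $[0,\infty)$. Hence $\int\Lambda_N\,dU=c^2\mu=c\|w\|$, and
\begin{equation}\label{formula}
\rho^*(A)=\frac1{c\|w\|}\int\Lambda_A\,dU.
\end{equation}

\emph{Part (a).} For $0<r<1$, let $U_r=\sum_mr^mF^{*m}$, and define the finite signed measure $\gamma_r=(\delta_0-F_A)*U_r$. Then $(G_A*U_r)(x)=\gamma_r([0,x])$. By \eqref{auto} and Fubini's theorem,
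\[
\int\Lambda_A\,dU_r=c_A^2\int_0^\infty G_A(x)\,\gamma_r([0,x])\,dx=c_A^2\int\Gamma\,d\gamma_r,\qquad \Gamma(y):=\E(H_A-|y|)_+.
\]
The transform $\hat\Gamma(\omega)=2\E(1-\cos\omega H_A)/\omega^2$ is nonnegative and integrable, and $\frac1{2\pi}\int\hat\Gamma=\Gamma(0)=\mu_A$. Fourier inversion thus gives
\[
\int\Gamma\,d\gamma_r\le\mu_A\sup_\omega|\hat\gamma_r(\omega)|.
\]
Now $\hat\gamma_r=(1-\chi_A)/(1-r\chi)$, and
\[
|1-r\chi|^2-r|1-\chi|^2=(1-r)(1-r|\chi|^2)\ge0.
\]
By \eqref{two}, $|\hat\gamma_r|\le c/(c_A\sqrt r)$, and so
\[
\int\Lambda_A\,dU_r\le c\,c_A\mu_A/\sqrt r=c\,\|w_A\|/\sqrt r.
\]
Let $r\uparrow1$. Monotone convergence and \eqref{formula} give $\rho^*(A)\le\|w_A\|/\|w\|$. Applying this to $N\setminus A$ gives the lower bound. The statement about $\rho$ follows from Theorem \ref{main1}(a).

\emph{Part (b).} By (a), every limit lies in the stated region. For the converse, let $A$ consist of $a$ players of weight $1$, and let the other $b$ players have integer weight $k$. Then $U$ is supported on the integers and $U(\{0\})=1$, so \eqref{formula} reads
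\begin{equation}\label{unit}
\rho^*(A)=\frac{a}{c\|w\|}.
\end{equation}
Since $G=1$ on $[0,1)$, \eqref{auto} gives $w(N)=\Lambda_N(0)\ge c^2$. Hence
\[
\rho^*(A)\ge\sqrt{\sigma(A)}\,\sqrt{w(A)/w(N)}.
\]
Fix $s\in(0,1)$, and let $k\to\infty$ with $bk^2/a\to(1-s)/s$. Then $\sigma(A)\to s$ and $w(A)/w(N)\to1$, so $\rho^*(A)\to\sqrt s$. By replicating the players we can also arrange $\kappa n^{-1/50}\to0$. Thus $(s,\sqrt s)$ is a limit.

Keeping only a fraction $t\in[0,1]$ of the members of $A$ in the group gives the limit $(ts,t\sqrt s)$. These points are dense in $\{x\le y\le\sqrt x\}$, and the set of limits is closed. Complementary groups give the rest of the region.

\emph{Part (c).} Let $x=w_i$. We bound $U$ through the truncated mean $M(t)=\E\min(H,t)$, as in \citet{Erickson}. Integrating $G*U=1$ gives
\[
\int_{[0,t]}M(t-y)\,U(dy)=t.
\]
The function $M$ is concave and nondecreasing, with $M(0)=0$. Concavity gives $M(x-y)\ge M(x)(x-y)/x$ for $0\le y\le x$. Monotonicity gives $U([0,t])\ge t/M(x)$ for $0\le t\le x$. Therefore
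\begin{equation}\label{trunc}
\frac{x^2}{2M(x)}\le\int_0^xU([0,t])\,dt=\int(x-y)_+\,U(dy)\le\frac{x^2}{M(x)}.
\end{equation}

It remains to estimate $cM(x)$. Let $\check F$ be the law of $-H$. Equation \eqref{WH} for $A=N$ is the Fourier transform of the identity
\[
\sum_j(2\delta_0-\delta_{w_j}-\delta_{-w_j})=c^2(\delta_0-F)*(\delta_0-\check F).
\]
Integrate $\beta(y)=\min(|y|,x)^2$ against both sides. With $H'$ an independent copy of $H$, we find
\[
2\|w\wedge x\|^2=c^2\,\E W,\qquad W=\beta(H)+\beta(H')-\beta(H-H').
\]
Since $\beta(H-H')\ge(\min(H,x)-\min(H',x))^2$, we have $\E W\le2M(x)^2$.

In the other direction, $W$ is always nonnegative. It equals $2HH'$ when $H,H'\le x$, and it is at least $x^2$ when $H,H'>x$. With $m_1=\E[H;H\le x]$ and $m_2=x\P(H>x)$, this gives
\[
\E W\ge2m_1^2+m_2^2\ge\tfrac23(m_1+m_2)^2=\tfrac23M(x)^2.
\]
Thus $\|w\wedge x\|\le cM(x)\le\sqrt3\,\|w\wedge x\|$. Combining this with \eqref{formula} and \eqref{trunc} proves (c).
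\end{proof}

Finally, in Example \ref{twotypes} the ladder height is $1$ or $2$. Let $h=\P(H=2)$. Then \eqref{two} gives $c(1+h)=\|w\|$, and \eqref{WH} at $\omega=\pi$ gives $c(1-h)=\sqrt a$. So $c=(\|w\|+\sqrt a)/2$, and the stated formula follows from \eqref{unit}.

\end{document}
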